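# Moments and tails of Gaussian polynomials. A short proof of Latała's estimate by integration by parts.

Claude

*Autonomous unpublished manuscript*

> *Summary:* Latała's theorem bounds the moments and the tail distribution of a multilinear form in independent standard Gaussian vectors by the partition norms of its coefficients. We give a short proof, valid for every order and with explicit constants. Integration by parts writes an even moment of the form as a sum over partitions. Hölder's and Jensen's inequalities bound each term by the corresponding partition norm times a lower power of the same moment, and a division finishes the proof. No chaining, entropy, concentration inequality or bound on the supremum of a Gaussian process is used.

## 1. Introduction. Formulation of the results.

Fix an order $d\ge1$ and a real array $A=(a(i))$, not identically zero, indexed by $i=(i_1,\dots,i_d)$, $1\le i_j\le n_j$. Let $G_j=(g_j(1),\dots,g_j(n_j))$, $1\le j\le d$, be independent standard Gaussian vectors. The subject of this paper is the Gaussian polynomial

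$$
Y=\sum_i a(i)\,g_1(i_1)\cdots g_d(i_d). \tag{1.1}
$$

Latała [6] determined its moments up to factors depending only on $d$. The difficult half of his result is the upper bound.

His argument is an induction on $d$. After conditioning on $G_d$ one has to bound the supremum of a Gaussian process indexed by a product of Euclidean balls, and he did this by a delicate chaining. Major [8] questioned one step of that chaining and gave a proof based on finer partitions. Lehec [7] shortened the estimate of the supremum by means of Talagrand's generic chaining.

The simplest earlier proof known to us is due to Aden-Ali [1]. It keeps Latała's induction, reduces the moments of the supremum to its mean by Gaussian concentration, and bounds the mean by the PAC-Bayesian lemma, a consequence of the variational formula for relative entropy. Meller [9] extended this method to non-Gaussian variables. Zhao [11] proved a version for Banach space valued coefficients by another induction, which rests on a comparison of suprema due to Bednorz, Martynek and Meller [2]. His later proof [12] of that version takes the scalar theorem as an input.

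We show that the supremum need not be estimated at all, because the moments of $Y$ can be bounded directly.

Some notation is needed for the statement. Write $\|X\|_p=(E|X|^p)^{1/p}$, and let $|v|$ be the Euclidean norm of a finite array $v$. For $I\subset\{1,\dots,d\}$ put $i_I=(i_j,\ j\in I)$. Let $\mathcal P_d$ be the set of partitions of $\{1,\dots,d\}$ into non-empty blocks, and let $|P|$ be the number of blocks of $P$. Define

$$
V(P,A)=\sup\Big\{\sum_i a(i)\prod_{I\in P}v_I(i_I)\colon\ |v_I|\le1\text{ for all }I\in P\Big\},
\qquad
\alpha_s=\max_{P\in\mathcal P_d,\ |P|=s}V(P,A).
$$

These numbers are positive, since $A\ne0$. By homogeneity, arbitrary arrays $v_I$ satisfy

$$
\Big|\sum_i a(i)\prod_{I\in P}v_I(i_I)\Big|\le V(P,A)\prod_{I\in P}|v_I|. \tag{1.2}
$$

Here is Latała's estimate, in the form given in Theorem 1 of [8].

**Theorem 1.** *There is a constant $C(d)$, depending only on $d$, such that the polynomial (1.1) satisfies*

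$$
EY^{2M}\le\Big(C(d)\max_{1\le s\le d}M^{s/2}\alpha_s\Big)^{2M}
\qquad\text{for all }M=1,2,\dots \tag{1.3}
$$

*and*

$$
\mathbb P(|Y|>x)\le C(d)\exp\Big\{-\frac1{C(d)}\min_{1\le s\le d}\Big(\frac x{\alpha_s}\Big)^{2/s}\Big\}
\qquad\text{for all }x>0. \tag{1.4}
$$

*Remark.* Our proof uses that the variables are Gaussian and the coefficients are scalars. We make no claim about the more general settings treated in [1], [9], [11] and [12].

We prove the following explicit version.

**Theorem 1A.** *For all $M=1,2,\dots$ the polynomial (1.1) satisfies*

$$
\|Y\|_{2M}\le\sum_{P\in\mathcal P_d}\big(4\sqrt M\,\big)^{|P|}\,V(P,A). \tag{1.5}
$$

*Theorem 1A implies Theorem 1.* Put $K=\sum_{P\in\mathcal P_d}4^{|P|}$ and $C(d)=(eK)^2$. By (1.5),

$$
\|Y\|_{2M}\le K\max_{1\le s\le d}M^{s/2}\alpha_s, \tag{1.6}
$$

which gives (1.3).

Given $x>0$, put $t=\min_s(x/\alpha_s)^{2/s}$ and $M=\lfloor t/C(d)\rfloor$. If $M\ge1$, then $M^{s/2}\alpha_s\le C(d)^{-s/2}x\le x/(eK)$ for every $s$. Hence $\|Y\|_{2M}\le x/e$, and Markov's inequality yields $\mathbb P(|Y|>x)\le e^{-2M}$. This last bound is trivially true for $M=0$. Thus $\mathbb P(|Y|>x)\le e^2e^{-2t/C(d)}$ in both cases, and (1.4) follows. ∎

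Section 2 contains an identity for the moments of $Y$. In Section 3 its terms are estimated, which proves Theorem 1A. Section 4 is not needed for this proof. It derives the matching lower bound and the estimate on the supremum from which [8] deduces the theorem.

The individual tools are classical. The device of integrating by parts in $E(Y\cdot Y^{p-1})$, applying Hölder's inequality and dividing by a power of $\|Y\|_p$ is familiar from Stein's method and Malliavin calculus; see Chatterjee [3] and Nourdin and Peccati [10]. Formula (2.3) is Faà di Bruno's formula in its set partition form; see [5]. Lemma 3.1 is the standard observation behind the lower bound in [6]. What appears to be new is their combination: after integrating by parts in all $d$ factors, the easy inequality behind the lower bound also proves the upper bound.

## 2. The application of integration by parts.

We regard $Y$ as a polynomial in the variables $g_j(k)$. For a non-empty set $I\subset\{1,\dots,d\}$ let $D_IY$ be the random array of mixed partial derivatives

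$$
D_IY(i_I)=\Big(\prod_{j\in I}\frac{\partial}{\partial g_j(i_j)}\Big)Y
=\sum_{(i_j,\ j\notin I)}a(i)\prod_{j\notin I}g_j(i_j). \tag{2.1}
$$

It depends only on the vectors $G_j$ with $j\notin I$. For $I=\{1,\dots,d\}$ it is the array $A$ itself.

**Lemma 2.1.** *For every polynomial $f$ of one variable,*

$$
E\,Yf(Y)=\sum_{P\in\mathcal P_d}E\Big[f^{(|P|)}(Y)\sum_i a(i)\prod_{I\in P}D_IY(i_I)\Big]. \tag{2.2}
$$

*Proof.* Fix $i$ and write $\partial_j=\partial/\partial g_j(i_j)$. A standard normal variable $g$ satisfies $E\,gh(g)=E\,h'(g)$ for every polynomial $h$. Apply this in turn to $g_1(i_1),\dots,g_d(i_d)$. These are $d$ different independent variables, so no derivative falls on the remaining ones, and

$$
E\big[g_1(i_1)\cdots g_d(i_d)f(Y)\big]=E\big[\partial_1\cdots\partial_d f(Y)\big].
$$

The chain rule and the product rule give

$$
\partial_1\cdots\partial_k f(Y)=\sum_{P\in\mathcal P_k}f^{(|P|)}(Y)\prod_{I\in P}D_IY(i_I),
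\qquad 1\le k\le d. \tag{2.3}
$$

Indeed, the case $k=1$ is the chain rule. The next derivative $\partial_{k+1}$ either falls on $f^{(|P|)}(Y)$ and creates the new block $\{k+1\}$, or falls on one factor $D_IY(i_I)$ and adds $k+1$ to the block $I$. Every partition of $\{1,\dots,k+1\}$ arises exactly once in this way.

Now take $k=d$, multiply by $a(i)$ and sum over $i$. ∎

## 3. The proof of Theorem 1A.

Let $\gamma_p=\|g\|_p$, where $g$ is standard normal. Since $Eg^{2M}=1\cdot3\cdots(2M-1)\ge M!\ge(M/e)^M$, we have

$$
\gamma_{2M}\ge\tfrac12\sqrt M. \tag{3.1}
$$

The next lemma says that in $L^p$ each array $D_IY$ is smaller than $Y$ by a factor of at least $\gamma_p$.

**Lemma 3.1.** *For every $p\ge2$ and every non-empty $I\subset\{1,\dots,d\}$,*

$$
\big\|\,|D_IY|\,\big\|_p\le\frac{\|Y\|_p}{\gamma_p}.
$$

*Proof.* Choose $j\in I$. Given the vectors $G_k$, $k\ne j$, the variable $Y=\sum_{i_j}D_{\{j\}}Y(i_j)\,g_j(i_j)$ is centred normal with standard deviation $|D_{\{j\}}Y|$. Therefore

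$$
E|Y|^p=\gamma_p^p\,E|D_{\{j\}}Y|^p. \tag{3.2}
$$

By (2.1),

$$
D_{\{j\}}Y(i_j)=\sum_{(i_k,\ k\in I\setminus\{j\})}D_IY(i_I)\prod_{k\in I\setminus\{j\}}g_k(i_k).
$$

Given the vectors $G_k$, $k\notin I$, the coefficients $D_IY(i_I)$ are constants, and the products multiplying them are orthonormal. Squaring, taking conditional expectations and summing over $i_j$ gives

$$
E\big(|D_{\{j\}}Y|^2\ \big|\ G_k,\ k\notin I\big)=|D_IY|^2 .
$$

As $p/2\ge1$, Jensen's inequality yields $E|D_IY|^p\le E|D_{\{j\}}Y|^p$. Together with (3.2) this proves the lemma. ∎

*The proof of Theorem 1A.* Put $p=2M$ and apply Lemma 2.1 with $f(y)=y^{p-1}$. We have $|f^{(s)}(y)|\le p^s|y|^{p-1-s}$ for $s\le p-1$, and $f^{(s)}=0$ for $s\ge p$. Inequality (1.2) holds for all arrays, so it can be used at each sample point with $v_I=D_IY$. We obtain

$$
\|Y\|_p^p\le\sum_{P\in\mathcal P_d,\ |P|\le p-1}p^{|P|}\,V(P,A)\;
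E\Big[|Y|^{p-1-|P|}\prod_{I\in P}|D_IY|\Big]. \tag{3.3}
$$

The product under the expectation has $p-1$ factors. Add the constant $1$ as a $p$-th factor and apply Hölder's inequality with all exponents equal to $p$. By Lemma 3.1,

$$
E\Big[|Y|^{p-1-|P|}\prod_{I\in P}|D_IY|\Big]
\le\|Y\|_p^{p-1-|P|}\prod_{I\in P}\big\|\,|D_IY|\,\big\|_p
\le\gamma_p^{-|P|}\,\|Y\|_p^{p-1}.
$$

Insert this in (3.3) and divide by $\|Y\|_p^{p-1}$. This number is finite and positive, because $Y$ is a non-zero Gaussian polynomial. The result is

$$
\|Y\|_p\le\sum_{P\in\mathcal P_d}\Big(\frac p{\gamma_p}\Big)^{|P|}V(P,A).
$$

Finally, $p/\gamma_p\le4\sqrt M$ by (3.1). This proves Theorem 1A, and with it Theorem 1. ∎

*Remark.* The calculation explains the form of the estimate. The partitions are those of the chain rule. Each block costs a factor $p$ from differentiating the power and gains a factor of order $p^{-1/2}$ from Lemma 3.1, which leaves the weight $p^{|P|/2}$. For $d=2$ the two partitions give the Hilbert–Schmidt and operator norm terms familiar from the Hanson–Wright inequality [4].

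The arrays $D_IY$ are never bounded in terms of the coefficients. They are only compared with $Y$ itself. This is why the proof needs neither the theorem for lower orders nor any estimate on a random supremum.

## 4. Two consequences of the above estimates.

**The lower bound.** For completeness we include the easy half of Latała's result [6]:

$$
\|Y\|_p\ge\gamma_p^{|P|}\,V(P,A)\qquad\text{for all }p\ge2\text{ and }P\in\mathcal P_d. \tag{4.1}
$$

Take arrays $v_I$, $I\in P$, with $|v_I|\le1$. For one block $I$ put $Y'=\sum_{i_I}D_IY(i_I)v_I(i_I)$. Then $|Y'|\le|D_IY|$, so $\|Y\|_p\ge\gamma_p\|Y'\|_p$ by Lemma 3.1.

The variable $Y'$ is a multilinear form in the vectors $G_j$, $j\notin I$, and Lemma 3.1 holds trivially for the zero form. The step can therefore be repeated with each remaining block. After $|P|$ steps we arrive at the constant $\sum_i a(i)\prod_{I\in P}v_I(i_I)$. Taking the supremum over the arrays $v_I$ gives (4.1).

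In view of (3.1) and (1.5), for all $M=1,2,\dots$,

$$
\max_{P\in\mathcal P_d}\big(\tfrac12\sqrt M\,\big)^{|P|}V(P,A)
\le\|Y\|_{2M}\le
\sum_{P\in\mathcal P_d}\big(4\sqrt M\,\big)^{|P|}V(P,A).
$$

**The Basic estimate of [8].** Let $d\ge2$ and

$$
Z_d=\sup_{|u_1|\le1,\dots,|u_{d-1}|\le1}\ \sum_i a(i)\,u_1(i_1)\cdots u_{d-1}(i_{d-1})\,g_d(i_d).
$$

Apply (4.1) conditionally on $G_d$, with the partition of $\{1,\dots,d-1\}$ into singletons. Taking $p$-th powers and integrating gives $\gamma_p^{d-1}\|Z_d\|_p\le\|Y\|_p$. Suppose that $\alpha_s\le M^{-(s-1)/2}$ for some positive integer $M$ and all $1\le s\le d$. Then (1.6) and (3.1) yield

$$
\|Z_d\|_{2M}\le2^{d-1}K\,M^{-(d-2)/2}.
$$

This is inequality (2.6) of [8], whose proof occupies most of that paper.
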